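# Lifting in 1D Fourier Phase Retrieval: Variables, Constraints, and Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Eldar and Sidiropoulos gave two convex formulations of 1D Fourier phase retrieval for signals of length $N$. One has $2N-1$ variables and tests the spectrum at $L$ frequencies. The other is exact, but has quadratically many variables. We ask whether anything lies between them. We show that a semidefinite relaxation enforcing the $L$ tests has either total matrix size at least $L$, or at least $N(N+1)/2$ variables. Both bounds are attained. In particular, an exact formulation needs precisely $N(N+1)/2$ variables, however large its matrices are. For real signals the number is $\lfloor (N+1)^2/4\rfloor$. The argument also shows that the Gram representation of every cone of sums of squares of polynomials has the fewest possible variables. We then allow a relative error $\epsilon$, and show that at size $m\ge100N$ the least number of variables is, up to absolute constants,
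$$N\min\left\{N,\ 1+\frac{\log(1/\epsilon)}{\log(m/N)}\right\}.$$

**Keywords:** phase retrieval, auto-correlation cone, semidefinite lifts, sums of squares, lower bounds.

## 1 Introduction

The Fourier intensity of a signal is linear in its auto-correlation, and in one dimension the auto-correlations form a convex cone. Huang, Eldar and Sidiropoulos [1] used this to solve least-squares phase retrieval to global optimality, by fitting an auto-correlation and then factoring it. The cone can be described approximately, by requiring the spectrum to be non-negative on a grid. It can also be described exactly, by an $N\times N$ positive semidefinite (PSD) matrix [2, 3]. It is remarked in [1], without proof, that semidefinite programming (SDP) cannot escape the resulting quadratic number of variables. This raises two questions: i) can a moderate number of extra variables replace the grid; and ii) how much accuracy does each extra variable buy?

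The lower bounds available for this cone concern the size of the matrices, rather than the number of variables; see [4] for a survey. Extending work of Fawzi [5], Averkov [6] proved that an exact formulation needs a block of order $N$. This does not force many variables, since the dual cone of PSD Toeplitz matrices needs the same block order and has only $2N-1$. For linear programs, Fiorini, Kaibel, Pashkovich and Theis [7] proved a quadratic bound on the number of inequalities in lifts of neighborly polytopes. The only earlier bound we know on the number of variables of an exact SDP is $2N$, for $N\ge3$. It holds because the cone has non-exposed faces, while a spectrahedron has none [8].

In this paper we determine that number exactly. We also show that the two approaches of [1] are separated by a jump: saving a single constraint relative to the grid requires as many variables as an exact description. If small violations are tolerated, the jump is replaced by a trade-off between variables, size and accuracy, for which we give matching upper and lower bounds.

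Section 2 defines the class of formulations. Section 3 proves the exact results, and Section 4 treats approximation. We conclude in Section 5. Two proofs are placed in the appendices.

We write $j=\sqrt{-1}$, $(\cdot)^H$ for the Hermitian transpose, and $\mathbb H^m$ for the real vector space of $m\times m$ Hermitian matrices. For PSD matrices we often use that $\operatorname{tr}(AB)=0$ implies $AB=0$. The signal length is $N\ge2$.

## 2 The formulation problem

For $\mathbf x\in\mathbb C^N$, let $X(\omega)=\sum_{n=0}^{N-1}x_ne^{-j\omega n}$. We identify the auto-correlation of $\mathbf x$ with its spectrum $R=|X|^2$. This lies in the $(2N-1)$-dimensional space $\mathcal T$ of real trigonometric polynomials of degree at most $N-1$. By the Fejér–Riesz theorem, the possible spectra form the cone
$$\mathcal K=\{R\in\mathcal T: R(\omega)\ge0\text{ for all }\omega\}.$$
Given $M\ge2N-1$ noisy intensities $b_i$, least-squares phase retrieval becomes
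$$\operatorname*{minimize}_{R\in\mathcal K}\ \sum_{i=0}^{M-1}\big(b_i-R(2\pi i/M)\big)^2. \tag{1}$$

A *formulation with $D$ variables and size $m$* replaces $\mathcal K$ by a set
$$\mathcal C=\{\Pi(\mathbf y):\ \mathbf y\in\mathbb R^D,\ A(\mathbf y)\succeq0\}, \tag{2}$$
where $\Pi:\mathbb R^D\to\mathcal T$ and $A:\mathbb R^D\to\mathbb H^m$ are affine. Linear equalities are eliminated before the variables are counted. Several constraints are combined into one block-diagonal matrix, so $m$ is the sum of their orders. Linear and second-order cone programs are special cases.

We call $\mathcal C$ *exact* if its closure $\overline{\mathcal C}$ equals $\mathcal K$. This is equivalent to giving the correct infimum in (1) for every data vector, as one sees by considering the data for which the infimum is zero.

The sampled formulation of [1] is
$$\mathcal K_L=\{R\in\mathcal T: R(\omega_t)\ge0,\ t=0,\dots,L-1\},\qquad \omega_t=2\pi t/L,$$
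with $D=2N-1$ and $m=L$. The factorization step of [1] relies on these inequalities, because it takes logarithms of the $L$ samples.

The exact formulation of [1] has $D=N^2$, and a standard reduction [3] nearly halves this. The real-valued functions of the form $e^{j(N-1)\omega/2}X(\omega)$ make up an $N$-dimensional real space $\mathcal V$. Every function of that form has its real and imaginary parts in $\mathcal V$. If $\mathbf v$ lists a basis of $\mathcal V$, it follows that
$$\mathcal K=\{\mathbf v^TG\mathbf v:\ G\succeq0\text{ real symmetric}\}. \tag{3}$$
This *Gram representation* has $D=N(N+1)/2$ and $m=N$.

## 3 Exact formulations

### 3.1 A matrix factorization

We use the factorization theorem of Gouveia, Parrilo and Thomas [9], in a form that keeps track of $D$. It holds with any finite-dimensional space in place of $\mathcal T$. A proof is given in Appendix A.

**Lemma 1.** *Let $\mathcal C$ be as in (2), with $0\in\overline{\mathcal C}$, and let $\{\ell_t\}$ be a family of linear functionals that are non-negative on $\mathcal C$. There exist $m'\le m$, PSD matrices $B_t\in\mathbb H^{m'}$, and a linear subspace $\mathcal A\subseteq\mathbb H^{m'}$ with $\dim\mathcal A\le D$, such that every $R\in\overline{\mathcal C}$ has a PSD matrix $A_R\in\mathcal A$ satisfying*
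$$\ell_t(R)=\operatorname{tr}(A_RB_t)\quad\text{for all }t.$$
*If the family is finite, we may also require $\sum_tB_t=I$.*

### 3.2 Between sampling and lifting

Consider a relaxation that admits all valid spectra and enforces the $L$ sampled inequalities.

**Proposition 1.** *If $\mathcal K\subseteq\overline{\mathcal C}\subseteq\mathcal K_L$, then*
$$m\ge L\qquad\text{or}\qquad D\ge\frac{N(N+1)}2.$$
*In particular, the least number of variables of an exact formulation is $N(N+1)/2$.*

The idea is that, when $m<L$, some frequency must share its part of the matrix with the others. Imposing a zero at that frequency then costs at least $N$ dimensions. The next zero costs $N-1$, and so on.

**Lemma 2.** *Let $B_t\in\mathbb H^m$, $t\in T$, be PSD, where $m<|T|<\infty$, and let $\mathcal A$ be a subspace of $\mathbb H^m$. Suppose that for every $t\in T$ and every $Z\subseteq T\setminus\{t\}$ with $|Z|<k$, some PSD $A\in\mathcal A$ satisfies*
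$$\operatorname{tr}(AB_t)>0,\qquad \operatorname{tr}(AB_s)=0\quad(s\in Z). \tag{4}$$
*Then $\dim\mathcal A\ge k(k+1)/2$.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Let $k\ge1$, and let $E_t$ be the range of $B_t$, which is nonzero by (4). There is an index $t$ with
$$E_t\subseteq\sum_{s\ne t}E_s. \tag{5}$$
Otherwise, adding the subspaces one at a time would increase the dimension $|T|>m$ times.

Fix this $t$. We choose $A_1,s_1,\dots,A_k,s_k$ in turn. Let $A_i$ satisfy (4) with $Z=\{s_1,\dots,s_{i-1}\}$. Since $B_tA_iB_t\ne0$, some column of $A_iB_t$ is not orthogonal to $E_t$. By (5), there is $s_i\ne t$ with $B_{s_i}A_iB_t\ne0$.

By construction, $B_{s_i}A_lB_t=0$ for $l>i$. Hence $A_1B_t,\dots,A_kB_t$ are linearly independent: multiplying a linear relation on the left by $B_{s_1},B_{s_2},\dots$ shows that its coefficients vanish one after another. Therefore
$$\mathcal A'=\{A\in\mathcal A:AB_t=0\}$$
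has dimension at most $\dim\mathcal A-k$.

The matrices of $\mathcal A'$ are supported on $E_t^\perp$, whose dimension is at most $m-1<|T|-1$. Compress them, and the matrices $B_s$ with $s\ne t$, to this subspace. The hypothesis then holds with $k-1$ in place of $k$, as is seen by adding $t$ to the prescribed set of zeros. Thus $\dim\mathcal A'\ge k(k-1)/2$, which completes the induction. ∎

*Proof of Proposition 1.* Suppose $m<L$, and apply Lemma 1 with $\ell_t(R)=R(\omega_t)$. For $|Z|<N$, the spectrum
$$R(\omega)=\prod_{s\in Z}\big(1-\cos(\omega-\omega_s)\big)$$
belongs to $\mathcal K$, and vanishes at $\omega_s$ exactly when $s\in Z$. Lemma 2 with $k=N$ gives $D\ge N(N+1)/2$. For an exact formulation we may take $L=m+1$, and (3) attains the bound. ∎

Both alternatives are sharp, by $\mathcal K_L$ and (3). For example, when $N=1024$, the rule in [1] selects $L=65{,}536$ inequalities in $2{,}047$ variables. Any relaxation of smaller size that enforces them has at least $524{,}800$ variables.

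The induction is modeled on the proof of Bassalygo's bound in group testing [10], which says that a $(k-1)$-disjunct binary matrix with $L$ columns has at least $\min\{L,k(k+1)/2\}$ rows. The polyhedral bound of [7] is of the same type. For an SDP the corresponding bound on size is false, since (3) has size $N$. What survives is a bound on dimension, obtained from the off-diagonal products $B_sAB_t$.

### 3.3 General sums of squares

The argument is not restricted to one variable.

**Proposition 2.** *Let $\mathcal V$ be an $N$-dimensional space of real-valued, real-analytic functions on $\mathbb R^d$. The least number of variables in an exact formulation of the cone of sums of squares of elements of $\mathcal V$ is $N(N+1)/2$.*

*Proof.* The Gram representation gives the upper bound. Given a formulation of size $m$, choose $m+1$ points such that any $N$ or fewer of their evaluation functionals on $\mathcal V$ are independent. This can be done one point at a time, because finitely many nonzero analytic functions have a common point at which none vanishes. For each chosen point and any set of fewer than $N$ others, some $p\in\mathcal V$ vanishes on the set but not at the point. Apply Lemma 1 to the evaluations, and Lemma 2 to the matrices representing the squares $p^2$. ∎

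This covers sums of squares of polynomials of every degree, in any number of variables. By the reduction used for (3), it also covers the cone of spectra over which PhaseLift optimizes for a complex rectangular image with $N$ pixels.

### 3.4 Real signals

For real signals, $\mathcal K$ is replaced by its subcone of even functions. Only about $N/2$ zeros can now be prescribed in $(0,\pi)$, so Lemma 2 gives about $N^2/8$ variables. The true number is about twice that, and we obtain it from the behavior near frequency zero.

**Proposition 3.** *For real signals, the least number of variables of an exact formulation is $d_N=\lfloor(N+1)^2/4\rfloor$.*

*Proof.* With $u=(1-\cos\omega)/2$, the cone consists of the polynomials $P(u)$ of degree less than $N$ that are non-negative on $[0,1]$. By the Markov–Lukács theorem, these are the polynomials $\sigma_0+u(1-u)\sigma_1$ for odd $N$, and $u\sigma_0+(1-u)\sigma_1$ for even $N$. Here $\sigma_0$ and $\sigma_1$ are sums of squares with real Gram matrices of orders $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$. This uses $d_N$ variables.

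By Lemma 1, the lower bound follows from this claim. Let $T\subset(0,1)$ accumulate at $0$, and let $B_u\succeq0$ for $u\in T$. Suppose every $P$ in the cone has a PSD matrix $A_P$ in a subspace $\mathcal A$, with $\operatorname{tr}(A_PB_u)=P(u)$ on $T$. Then $\dim\mathcal A\ge d_N$.

The claim is clear for $N=0,1$. For $N\ge2$, let $A_a$ represent $u^a$, for $0\le a<N$. The matrices
$$W_a(u)=u^{-a/2}A_a^{1/2}B_u^{1/2}$$
have unit Frobenius norm. Take a sequence $u_i\to0$ in $T$ along which each $W_a(u_i)$ converges to a limit $W_a\ne0$. Fix a point $t$ late enough in the sequence that $W_a^HW_a(t)\ne0$ for every $a$. Then
$$B_{u_i}^{1/2}A_aB_t^{1/2}=(u_it)^{a/2}\big(W_a^HW_a(t)+o(1)\big).$$
These $N$ sequences have different orders of magnitude, so the matrices $A_aB_t^{1/2}$ are linearly independent. Hence $\mathcal A'=\{A\in\mathcal A:AB_t^{1/2}=0\}$ has codimension at least $N$ in $\mathcal A$.

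The space $\mathcal A'$ contains the matrix representing $(u-t)^2Q(u)$, for each $Q$ of degree less than $N-2$ that is non-negative on $[0,1]$. It therefore satisfies the hypothesis for $N-2$, with the matrices $B_u/(u-t)^2$, $u\in T\setminus\{t\}$. By induction, $\dim\mathcal A\ge N+d_{N-2}=d_N$. ∎

## 4 Approximate formulations

For $0<\epsilon<1$, we call $\mathcal C$ *$\epsilon$-accurate* if $\mathcal K\subseteq\overline{\mathcal C}$ and
$$R(\omega)\ge-\epsilon\|R\|_\infty\qquad\text{for all }R\in\mathcal C\text{ and all }\omega. \tag{6}$$
If $\hat R$ minimizes the cost in (1) over such a set, then $\hat R+\epsilon\|\hat R\|_\infty$ is a valid spectrum. Its residual norm exceeds the optimal one by at most $\epsilon\sqrt M\|\hat R\|_\infty$.

### 4.1 Weighted auto-correlations

We first construct formulations that retain only part of the lifted matrix. For $\mathbf X\in\mathbb H^N$, not necessarily PSD, define
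$$G_{ab}(\omega)=\sum_{n,\nu}(-jn)^a(j\nu)^bX_{n\nu}\,e^{-j\omega(n-\nu)},\qquad R=G_{00}.$$
When $\mathbf X=\mathbf x\mathbf x^H$, this is the product of derivatives $X^{(a)}\overline{X^{(b)}}$.

Fix $k\ge1$. The Hermitian matrix $[G_{ab}(\omega)]_{a,b=0}^{k-1}$ depends on $\mathbf X$ only through the *weighted auto-correlations*
$$r_l^{(c)}=\sum_{n=l}^{N-1}n^cX_{n,n-l},\qquad 0\le l<N,\quad 0\le c\le2k-2.$$
These range over a real vector space of dimension at most $(2k-1)(2N-1)$, which we take as the space of variables.

Let $F(\omega)=\sum_{|l|\le N}(1-|l|/N)e^{j\omega l}$ be the Fejér kernel, which is non-negative with mean one. Write
$$(\mathcal FR)(\omega)=\frac1{2\pi}\int_0^{2\pi}R(\omega-\theta)F(\theta)\,d\theta.$$
At $J$ equally spaced frequencies $\theta_i$, we impose
$$\boxed{\ [G_{ab}(\theta_i)]_{a,b=0}^{k-1}\succeq0,\qquad G_{aa}(\theta_i)\le N^{2a}(\mathcal F^aR)(\theta_i)\quad(1\le a<k).\ } \tag{7}$$
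For $k=1$ this is the sampled formulation of [1].

**Proposition 4.** *Let $1\le k\le N$, $m\ge100N$ and $J=\lfloor m/(2k)\rfloor$. Formulation (7) has fewer than $4kN$ variables and size at most $m$. It contains $\mathcal K$ and satisfies (6) with $\epsilon=3(35N/m)^k$.*

*Proof.* The variables were counted above, and the size is $J(2k-1)\le m$.

To see that $\mathcal K$ is contained, take $\mathbf X=\mathbf x\mathbf x^H$. The PSD constraints clearly hold. For the others we use the identity behind the classical convolution proof of Bernstein's inequality,
$$jX'(\omega)=\frac N{2\pi}\int_0^{2\pi}X(\omega-\theta)e^{-jN\theta}F(\theta)\,d\theta,$$
which is checked term by term. By Cauchy–Schwarz, $|X'|^2\le N^2\mathcal F(|X|^2)$. Applying this to successive derivatives gives $|X^{(a)}|^2\le N^{2a}\mathcal F^aR$.

Now take any feasible point. Since $\mathcal F$ does not increase the supremum norm, (7) implies $|G_{ab}(\theta_i)|\le N^{a+b}\|R\|_\infty$. Write $\omega=\theta_i+\tau$ with $|\tau|\le\pi/J$. The PSD constraint gives
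$$\sum_{a,b<k}G_{ab}(\theta_i)\frac{\tau^{a+b}}{a!\,b!}\ge0.$$
Since $R^{(c)}=\sum_{a+b=c}\binom caG_{ab}$, this polynomial agrees with the Taylor series of $R$ at $\theta_i$ in all degrees below $k$. Bounding its other terms, and using Bernstein's inequality for the Taylor remainder of $R$, we obtain
$$R(\omega)\ge-\|R\|_\infty\left(\frac{(N|\tau|)^k}{k!}+\sum_{c\ge k}\frac{(2N|\tau|)^c}{c!}\right).$$
Put $\beta=2\pi eN/(Jk)$. As $Jk\ge m/2-N\ge0.49m$, we have $\beta\le35N/m<1/2$. By $c!\ge(c/e)^c$, the expression in parentheses is at most $\beta^k+\sum_{c\ge k}\beta^c\le3\beta^k$. ∎

### 4.2 Optimality

No formulation improves on (7) by more than a constant factor in the number of variables. This follows from a quantitative form of Proposition 1, proved in Appendix B.

**Proposition 5.** *Let $m\ge N$, and let $k$ be an integer with $1\le k\le N/2$. If $\epsilon\le(78m/N)^{-14k}$, then every $\epsilon$-accurate formulation of size at most $m$ has $D\ge kN/24$.*

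Combining the two bounds gives the trade-off.

**Proposition 6.** *Let $m\ge100N$ and $0<\epsilon<1$. The least number of variables of an $\epsilon$-accurate formulation of size at most $m$ lies between two positive absolute constants times*
$$N\min\{N,1+\kappa\},\qquad\text{where }\ \kappa=\frac{\log(1/\epsilon)}{\log(m/N)}.$$

*Proof.* Let $q=m/N\ge100$, so that $q/35\ge q^{1/5}$, $3\le q^{2/5}$ and $78q\le q^2$.

For the upper bound, take $k=\lceil2+5\kappa\rceil$, which gives $3(35/q)^k\le\epsilon$. Use Proposition 4 if $k\le N$, and (3) otherwise.

For the lower bound, take $k=\lfloor\min\{N/2,\kappa/28\}\rfloor$. If $k\ge1$, Proposition 5 applies. If $k=0$, then $\kappa<28$, and it suffices that $D\ge\dim\mathcal K=2N-1$. ∎

Thus, when the size is proportional to $N$, the cost is of order $N$ variables per digit of accuracy, until the exact formulation becomes the cheaper one. With $O(N)$ variables and large $N$, the size must grow as a power of $1/\epsilon$.

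## 5 Conclusion

We studied how many variables are needed to express the convexity of 1D Fourier phase retrieval by an SDP. The answers are:

- *Variables.* Exactness requires $N(N+1)/2$ variables for complex signals, and $\lfloor(N+1)^2/4\rfloor$ for real signals.
- *Constraints.* With fewer than $N(N+1)/2$ variables, the size of the sampled formulation cannot be reduced at all.
- *Accuracy.* Weighted auto-correlations achieve the optimal trade-off, up to constants that we have not tried to optimize.

These are bounds on descriptions of the constraint, and not on running time. In particular, (1) can be solved through its dual, which has $O(N)$ variables and a Toeplitz constraint [2]. The least size of a semidefinite lift is preserved by duality [9], whereas our results show that the least number of variables can change from linear to quadratic. We leave open the sharp constant in Proposition 6, and whether hyperbolic programming can describe $\mathcal K$ with fewer variables.

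## Appendix A: Proof of Lemma 1

Let $\mathcal S=\{\mathbf y:A(\mathbf y)\succeq0\}$, and take $\mathbf y^\circ$ in its relative interior. For each $\mathbf y\in\mathcal S$ there is $\eta>0$ with $(1+\eta)A(\mathbf y^\circ)\succeq\eta A(\mathbf y)$. Hence $A(\mathbf y)$ vanishes on the kernel of $A(\mathbf y^\circ)$ throughout the affine hull of $\mathcal S$. Restricting to that hull, and compressing to the range of $A(\mathbf y^\circ)$, we may assume strict feasibility.

The infimum of $\ell_t(\Pi(\mathbf y))$ over $\mathcal S$ is zero. Strong duality therefore provides $B_t\succeq0$ with
$$\ell_t(\Pi(\mathbf y))=\operatorname{tr}(A(\mathbf y)B_t)\quad\text{for all }\mathbf y.$$
Choose a finite index set $T_0$ such that the ranges of the $B_t$, $t\in T_0$, span all the ranges. If the family is finite, take all indices. Write $\sum_{t\in T_0}B_t=VV^H$, where $V$ has full column rank $m'$. Then $B_t=VB_t'V^H$, with $B_t'\succeq0$ and $\sum_{t\in T_0}B_t'=I$. Replace $B_t$ by $B_t'$ and $A(\mathbf y)$ by $V^HA(\mathbf y)V$.

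The new matrices $A(\mathbf y)$ form an affine space $\mathcal A$ of dimension at most $D$. They are PSD for $\mathbf y\in\mathcal S$, and $\operatorname{tr}A(\mathbf y)=\sum_{t\in T_0}\ell_t(\Pi(\mathbf y))$. If $\mathbf y_i\in\mathcal S$ and $\Pi(\mathbf y_i)\to R$, the matrices $A(\mathbf y_i)$ are therefore bounded, and any limit point serves as $A_R$. For $R=0$ this limit is the zero matrix, so $\mathcal A$ is a linear space. ∎

## Appendix B: Proof of Proposition 5

Errors would accumulate in the induction of Lemma 2. We instead run its selection procedure at many separated frequencies at once, using spectra localized near each of them.

Put
$$h=\lfloor N/2\rfloor,\qquad w=\lceil4m/h\rceil,\qquad L=hw,\qquad \Lambda=(6w)^{2k}.$$
Then $h\ge N/3$, $k\le h$, $8\le w\le13m/N$, $L\ge4m$ and $\epsilon\le\Lambda^{-7}$. Indices are taken modulo $L$, distances between them are cyclic, and $\omega_t=2\pi t/L$.

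**Step 1: Linear functionals.** The norm $\|R\|_\infty$ is the maximum of $\int R\,d\lambda$ over signed measures $\lambda$ of total variation at most one. These measures define a compact convex set of functionals on $\mathcal T$, and $\mathcal C$ is convex. By (6) and the minimax theorem, for each $t$ there is such a measure $\lambda_t$ for which
$$\ell_t(R)=R(\omega_t)+\epsilon\int R\,d\lambda_t$$
is non-negative on $\mathcal C$. Let $\mu_t=|\lambda_t|$. Lemma 1 gives $\mathcal A$, $A_R$ and $B_t$, with $\sum_tB_t=I$.

**Step 2: Choice of frequencies.** Let
$$\Phi_t(\omega)=\left(\frac{\sin(h(\omega-\omega_t)/2)}{h\sin((\omega-\omega_t)/2)}\right)^2.$$
This has degree $h-1$, takes values in $[0,1]$, and equals one at $\omega_t$. If $s$ is at distance $i\ge1$ from $t$, then
$$\Phi_t(\omega_s)\le\frac{w^2}{4i^2}. \tag{8}$$
For each residue class $U$ modulo $w$, we have $\sum_{t\in U}\Phi_t=1$, and $\Phi_t(\omega_{t'})=0$ for distinct $t,t'\in U$.

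Since $\sum_t\operatorname{tr}B_t\le m\le L/4$, at least half of the indices satisfy $\operatorname{tr}B_t\le1/2$. Fix a class $U$ containing at least $h/2$ of them. The numbers $\sum_s\int\Phi_t\,d\mu_s$, for $t\in U$, add up to at most $L=hw$, so at most $h/4$ of them exceed $4w$. We obtain a set $T\subseteq U$ with $|T|\ge h/4$ such that
$$B_t\preceq\tfrac12I,\qquad \sum_s\int\Phi_t\,d\mu_s\le4w\qquad(t\in T). \tag{9}$$

**Step 3: Splitting the functionals.** For $t\in T$ and $s\ne t$, define the linear functional
$$g_{t,s}(A)=\Re\operatorname{tr}\big(AB_s(I-B_t)^{-1}B_t\big).$$
For $R\in\mathcal K$ and any index set $S$ not containing $t$,
$$\sum_{s\ne t}g_{t,s}(A_R)=\ell_t(R),\qquad \Big|\sum_{s\in S}g_{t,s}(A_R)\Big|^2\le\ell_t(R)\sum_{s\in S}\ell_s(R). \tag{10}$$
The identity follows from $\sum_{s\ne t}B_s=I-B_t$. For the inequality, let $B_S=\sum_{s\in S}B_s$. Both $B_S$ and $B_t$ are bounded above by $I-B_t$, so $B_S^{1/2}(I-B_t)^{-1}B_t^{1/2}$ has operator norm at most one. Now apply Cauchy–Schwarz with the factors $A_R^{1/2}B_S^{1/2}$ and $B_t^{1/2}A_R^{1/2}$.

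**Step 4: Test spectra.** For $t\in T$ and any set $Z$ of at most $k$ other indices, we construct $R\in\mathcal K$ with
$$R(\omega_t)=1,\qquad R(\omega_s)=0\quad(s\in Z),\qquad R\le\Lambda\Phi_t. \tag{11}$$

Let $d=\lfloor h/k\rfloor\ge h/(2k)$, and order $Z$ by distance from $t$. Its $i$th element $s$ is at angular distance $\theta\in[\pi i/L,\pi]$ from $t$. With $a=\min\{d,\lfloor\pi/\theta\rfloor\}$,
$$\sin(a\theta/2)\ge\frac{a\theta}{\pi}\ge\min\Big\{\frac{di}{L},\frac12\Big\}\ge\frac{i}{2kw}.$$
The factor $\sin^2(a(\omega-\omega_s)/2)/\sin^2(a\theta/2)$ has degree at most $d$. It vanishes at $\omega_s$, equals one at $\omega_t$, and is at most $(2kw/i)^2$. Let $R$ be $\Phi_t$ times the product of these factors. Its degree is at most $h-1+kd\le N-1$, and
$$\prod_{i=1}^k(2kw/i)^2\le(2ew)^{2k}\le\Lambda.$$
This proves (11).

Every $R\in\mathcal K$ satisfying (11) has $3/4\le\ell_t(R)\le2$, and
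$$\ell_s(R)\le\Lambda\Phi_t(\omega_s)+\epsilon\Lambda\int\Phi_t\,d\mu_s\le2\Lambda\quad\text{for all }s,\qquad \ell_s(R)\le\epsilon\Lambda\quad(s\in Z). \tag{12}$$

**Step 5: A large term.** For such an $R$, let $S$ be the possibly empty set of indices at distance greater than $4\Lambda w^2$ from $t$. By (8), (9) and (12),
$$\sum_{s\in S}\ell_s(R)\le\frac18+4w\epsilon\Lambda\le\frac14.$$
By (10), the terms $g_{t,s}(A_R)$ with $s\notin S\cup\{t\}$ add up to at least $\ell_t(R)-\frac12\sqrt{\ell_t(R)}\ge\frac14$. There are at most $8\Lambda w^2$ such terms, so
$$\max_{s\ne t}|g_{t,s}(A_R)|\ge\frac1{32\Lambda w^2}\ge\Lambda^{-2}. \tag{13}$$

**Step 6: A matrix of large rank.** For each $t\in T$, and for $i=1,\dots,k$ in turn, choose a spectrum satisfying (11) with $Z=\{s(t,1),\dots,s(t,i-1)\}$. Let $A_{t,i}\in\mathcal A$ represent it, and let $s(t,i)$ attain the maximum in (13). Form the real square matrix of order $p=k|T|$ with entries
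$$H_{(t,i),(t',i')}=g_{t',\,s(t',i')}(A_{t,i}).$$
Its rank is at most $\dim\mathcal A\le D$.

Let $H_0$ retain only the entries with $t'=t$ and $i'\ge i$. It is block diagonal, with upper triangular blocks of order $k$. In each row the diagonal entry has the largest modulus, which is at least $\Lambda^{-2}$. Dividing each row by this entry gives unit triangular blocks with entries in $[-1,1]$. By back substitution, their inverses have absolute row and column sums at most $2^k$. Hence
$$\sigma_{\min}(H_0)\ge2^{-k}\Lambda^{-2}.$$

We bound the discarded entries by (10) and (12). If $t'=t$ and $i'<i$, the squared entry is at most $2\epsilon\Lambda$. If $t'\ne t$, then $\Phi_t(\omega_{t'})=0$, so the squared entry is at most $2\epsilon\Lambda^2\int\Phi_t\,d\mu_{t'}$. Since $\sum_{t\in T}\Phi_t\le1$, summation gives
$$\|H-H_0\|_F^2\le4|T|k^2\epsilon\Lambda^2=4pk\epsilon\Lambda^2.$$

The kernel of $H$ has dimension at least $p-D$. Applying $H-H_0$ to an orthonormal basis of this kernel yields
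$$(p-D)\,4^{-k}\Lambda^{-4}\le4pk\epsilon\Lambda^2.$$
Finally, $\epsilon\le\Lambda^{-7}$ and $\Lambda\ge48^{2k}\ge8k\,4^k$, so $p-D\le p/2$. Therefore $D\ge k|T|/2\ge kh/8\ge kN/24$. ∎
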